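\documentclass[letterpaper,oneside,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}
\renewcommand{\paragraph}[1]{\par\medskip\noindent\textbf{#1.}}
\newcommand{\ppart}[1]{\par\smallskip\noindent\textit{#1.}}

\begin{document}

\title[Weak-field disorder chaos in the Dyson Random Field model]{On weak-field disorder chaos for ground states of the Dyson Random Field model}
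\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a ferromagnet in a weak i.i.d.\ Gaussian field can exhibit disorder chaos and superconcentration at zero temperature. The model is the Ising chain with $n$ spins, couplings $|x-y|^{-3/2}$ and a centered field of strength $\eps$. Suppose that $\eps\to0$ and $\eps^2\log\log n\to\infty$. Then an Ornstein--Uhlenbeck perturbation of the field for any time $t\gg\eps^2$ makes the new ground state asymptotically orthogonal to the old one, and the ground-state energy has variance $o(\eps^2n)$. In contrast, when $n\to\infty$ and then $\eps\to0$, the ground state is stable for every other exponent in $(1,2)$ under the plus boundary condition, and also for the Curie--Weiss random field model. The proof of chaos combines a multiscale rigidity estimate for block magnetizations with hypercontractivity.
\end{abstract}

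\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The Dyson random field model is the one-dimensional Ising ferromagnet with power-law couplings and a random external field. On a finite interval $I\subset\Z$ its Hamiltonian, which we maximize, is
\begin{equation}\label{eq:H}
H_I(\sigma):=\sum_{x<y\in I}J_{xy}\sigma_x\sigma_y+\eps\sum_{x\in I}g_x\sigma_x,\qquad J_{xy}=|x-y|^{-\alpha},\qquad \sigma\in\{-1,1\}^I,
\end{equation}
where $1<\alpha<2$, $0<\eps\le1$, and the $g_x$ are independent standard Gaussians. Taking $I=[n]$ and $J_{xy}=1/n$ instead gives the Curie--Weiss random field (CWRF) model.

Let $g'$ be an independent copy of $g$, and let $g^t:=e^{-t}g+\sqrt{1-e^{-2t}}\,g'$. If $\sigma$ and $\sigma^t$ are the ground states on $[n]$ for the fields $g$ and $g^t$, their \emph{cross-overlap} is
\[
R_t:=\frac1n\sum_{x=1}^n\sigma_x\sigma^t_x .
\]
A model exhibits \emph{disorder chaos} if $R_t$ is close to $0$ already for small $t$. This behavior is usually associated with spin glasses. We prove that the unfrustrated model \eqref{eq:H} exhibits it in the weak-field limit at $\alpha=3/2$ (Theorem~\ref{thm:main}). Under the plus boundary condition it does so at no other exponent in $(1,2)$ (Theorem~\ref{thm:stable}).

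\subsection{Motivation}

\paragraph{Overlaps under correlated fields} Li, Sandhu and Shi \cite{LSS} prove sub-Gaussian concentration for the overlap of two replicas of a high-temperature CWRF model that share one field. They ask what happens when an Ornstein--Uhlenbeck perturbation separates the two replicas. They also point out that single sites already contribute a variance of order $n$ to the free energy, which stands in the way of superconcentration. Behind this lies a more general question.
\begin{center}
\emph{Can a ferromagnet whose only disorder is an i.i.d.\ field be chaotic or superconcentrated?}
\end{center}

\paragraph{Reasons to expect stability} Random-field ferromagnets have no spin-glass phase \cite{KRZ}, and on $\Z^d$ their overlap concentrates outside an exceptional set of parameters \cite{Cha15}. Their ground states are monotone functions of the field. In the Imry--Ma picture \cite{IM}, a weak field breaks the system into domains of one characteristic size, and each domain follows the sign of its total field. Such majority votes are stable under noise.

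\paragraph{The borderline exponent} Reversing an interval of length $L$ costs energy of order $L^{2-\alpha}$, and the field on it is of order $\eps\sqrt L$. At $\alpha=3/2$ the ratio of the two does not depend on $L$. A weak field then reverses an interval only through a deviation of order $1/\eps$ standard deviations, whatever the scale. This suggests that a spin is decided by many unlikely events, each of which is destroyed by noise of size $t\gg\eps^2$. The difficulty is to justify this picture until almost all of the magnetization is lost. By then the ground state is far from both constant configurations.

\subsection{Main results}
A boundary condition is a vector $\rho\in[-1,1]^{\Z\setminus[n]}$. It adds $\sum_{x\in[n],y\notin[n]}J_{xy}\sigma_x\rho_y$ to the Hamiltonian. The choices $\rho\equiv0$ and $\rho\equiv1$ are the free and plus boundary conditions.

\begin{theorem}[Disorder chaos at $\alpha=3/2$]\label{thm:main}
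Let $\alpha=3/2$. There is a universal constant $C$ such that, for all $0<\eps\le1$, $t>0$, $n\ge16$ and every deterministic boundary condition, the ground states satisfy
\[
\E|R_t|\le C\left(\frac{\eps^2}{\min\{t,1\}}\right)^{1/4}+\frac{C}{\eps\sqrt{\log\log n}} .
\]
\end{theorem}

Let $F_n$ be the ground-state energy. Each fixed configuration has an energy of variance $\eps^2n$, and the Gaussian Poincar\'e inequality gives $\Var F_n\le\eps^2n$. Superconcentration means that $\Var F_n=o(\eps^2n)$ \cite{Cha14}.

\begin{corollary}[Superconcentration at $\alpha=3/2$]\label{cor:var}
In the setting of Theorem~\ref{thm:main},
\[
\frac{\Var F_n}{\eps^2n}\le C\sqrt\eps+\frac{C}{\eps\sqrt{\log\log n}} .
\]
\end{corollary}

For example, both bounds tend to zero when $\eps=t=(\log\log n)^{-1/3}$. The next result shows that the exponent matters.

\begin{theorem}[Stability for other exponents and for the CWRF]\label{thm:stable}
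Let $0<\eps\le1$ and $0<t\le1$. The ground states have the following properties.
\begin{enumerate}
\item If $3/2<\alpha<2$, then $\liminf_{n\to\infty}\E R_t\ge1-C_\alpha t^{(2\alpha-3)/8}$ for any deterministic boundary conditions.
\item If $1<\alpha<3/2$ and the boundary condition is plus, then $\inf_{n,t}\E R_t\to1$ as $\eps\to0$.
\item For the CWRF, and for any couplings $J_{xy}\ge1/n$ on $[n]$ with no boundary term, $\E R_t\ge1-Ct^{1/4}$.
\end{enumerate}
\end{theorem}

Part (2) is a direct consequence of the long-range order proved in \cite{DHM}, and is included to complete the classification. All the results concern zero temperature. In Theorem~\ref{thm:main}, both the weak field and the doubly exponential volume are needed (Remark~\ref{rem:needed}). We expect $\eps^2$ to be the exact noise scale, but we do not prove stability for $t\ll\eps^2$.

\subsection{Notation}
The letters $C,c$ denote positive universal constants that may change from line to line. We write $\bar\rho_Q$ for the average of a vector $\rho$ over a finite set $Q$, and identify a scalar with the corresponding constant vector. For an interval $I$ and $u\in\R^I$, let
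\[
F_I(u):=\max_\sigma\{H_I(\sigma)+u\cdot\sigma\}.
\]
Any maximizer is a \emph{ground state for $u$}. If $u$ is deterministic, the maximizer is almost surely unique. We then call it $\sigma^I(u)$, and write $X_I(u)$ for its average over $I$. The field that a configuration $\rho$ outside $I$ induces on $I$ is
\[
u^I(\rho)_x:=\sum_{y\notin I}J_{xy}\rho_y .
\]
We set $w^I:=u^I(1)$ and $X_I^b:=X_I(bw^I)$. Thus $X^b_I$ is the magnetization of $I$ under the constant boundary condition $b\in[-1,1]$. A ground state $\sigma$ with boundary condition $\rho$ is always extended by $\rho$ outside $I$. Its restriction to an interval $B\subset I$ is then a ground state for $u^B(\sigma)$.

A \emph{$k$-block} is an interval of length $2^k$. Inside a given block, $\avg_j$ denotes the average over the $j$-blocks that tile it. For a $k$-block $I$ we put
\[
M_k(b):=\E X_I^b,\qquad m_k:=M_k(1).
\]
The symmetry $g\mapsto-g$ shows that $M_k$ is odd.

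\subsection{Related work}

\paragraph{Disorder chaos and superconcentration} Chatterjee proved chaos and superconcentration for the Sherrington--Kirkpatrick model and developed the general relation between them \cite{Cha14}. He later proved chaos of the site overlap for Edwards--Anderson ground states \cite{Cha23}. Both models have random couplings of both signs. For the nearest-neighbor random-field model, the simulations of Alava and Rieger \cite{AR} found only a mild sensitivity, with an overlap that remains extensive. Some spin-glass features do appear in that model when the field strength is the inverse square root of the volume \cite{Cha24}, but they come from a single choice between two phases. To our knowledge, disorder chaos has not previously been proved for a ferromagnet in an i.i.d.\ field. The use of hypercontractivity to show that rare events are noise sensitive is classical; see \cite{BKS,Cha14}.

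\paragraph{The Dyson random field model} Aizenman and Wehr \cite{AW} proved uniqueness of the Gibbs state for $\alpha\ge3/2$. Long-range order at weak disorder and low temperature was proved by Cassandro, Orlandi and Picco \cite{COP} for $3-\log_23<\alpha<3/2$ and a large nearest-neighbor coupling. Ding, Huang and Maia \cite{DHM} extended it to all $1<\alpha<3/2$ without that condition. Our Lemma~\ref{lem:decay} is a quantitative Aizenman--Wehr bound, of the same shape as Chatterjee's bound in the plane \cite{Cha18}. In Lemma~\ref{lem:sun} we combine the symmetry of the field with Gaussian concentration, an idea taken from Ding and Zhuang \cite{DZ}.

\subsection{Proof overview}
Fix a small $\delta$. We follow the system through all the scales $2^k$ at which $m_k\ge\delta$.

\paragraph{Rigidity across scales} Proposition~\ref{prop:rigid} says that, at all these scales, a weak boundary condition $b_0\asymp\delta^2$ produces the same magnetization as the plus boundary condition, up to an error $\eta\approx\exp(-c\delta^6/\eps^2)$. The proof is an induction on $k$ in three steps.
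\begin{enumerate}
\item The two halves of an interval attract each other, so its magnetization cannot be near zero.
\item Under the boundary condition $b_0$, with high probability no moderately long subinterval has the wrong sign. A rising-sun argument gives this without any contours.
\item Smaller blocks therefore see a boundary condition confined to a window of width $O(\eta)$. Gaussian smoothing shows that the response across such a window is much smaller than $\eta$.
\end{enumerate}
The third step prevents errors from accumulating. This matters because the number of scales may be much larger than $1/\eta$.

\paragraph{From rigidity to chaos} The averages of the ground state over nested blocks around a site form a reverse martingale. Rigidity keeps it close to $\pm m_k$ at most scales. It thus travels from $\pm1$ to $\pm\delta$ through rare changes of sign. We group the scales into at most $1/\gamma$ stages, with $\gamma=\eta^{1/10}$, so that the increment over each stage has $L^1$ norm $O(\gamma)$. By hypercontractivity each stage contributes $O(\gamma^{1+t/3})$ to the cross-overlap, and the total is $O(\delta^2+\gamma^{t/3})$.

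\section{Comparison estimates for ground states}\label{sec:compare}

Until Section~\ref{sec:stable} we take $\alpha=3/2$, unless stated otherwise. For an interval $I$ of length $L$ and any $e\in[0,2]^I$,
\begin{equation}\label{eq:w}
w^I\ge4/\sqrt L,\qquad \|w^I\|_1\le8\sqrt L,\qquad w^I\cdot e\le C\sqrt{\|e\|_1}.
\end{equation}
The second bound follows from $\|w^I\|_1=2\sum_{y\ge1}y^{-3/2}\min\{y,L\}$. The other two follow from $2a^{-1/2}\le\sum_{y\ge a}y^{-3/2}\le3a^{-1/2}$. For the third, treat separately the sites within distance $\|e\|_1$ of $\Z\setminus I$.

\subsection{Changing the boundary field}

\begin{lemma}[Monotonicity with an $\ell^1$ error]\label{lem:mono}
Let the couplings be any nonnegative numbers and let $v\in\R^I$ be deterministic. Almost surely, the following holds for every $u\in\R^I$ and every ground state $\sigma$ for $u$. If $u\ge v$, then $\sigma\ge\sigma^I(v)$, and if $u\le v$, then $\sigma\le\sigma^I(v)$. Moreover, for every $s>0$,
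\[
(X_I(v)-\bar\sigma_I)_+\le\frac{2\|(v+s-u)_+\|_1}{s|I|},\qquad
(\bar\sigma_I-X_I(v))_+\le\frac{2\|(u-v+s)_+\|_1}{s|I|}.
\]
\end{lemma}
\begin{proof}
Let $\tau=\sigma^I(v)$ and $D=\{x:\sigma_x<\tau_x\}$. Since the couplings are nonnegative,
\[
H_I(\sigma\vee\tau)+H_I(\sigma\wedge\tau)\ge H_I(\sigma)+H_I(\tau).
\]
Compare $\sigma$ with $\sigma\vee\tau$ in the field $u$, and $\tau$ with $\sigma\wedge\tau$ in the field $v$. Adding the two comparisons gives $\sum_{x\in D}(u_x-v_x)\le0$. The inequality is strict if $D\ne\emptyset$, because $\tau$ is the unique maximizer. Hence $u\ge v$ forces $D=\emptyset$. In general $s|D|\le\sum_{x\in D}(v_x+s-u_x)$, and $X_I(v)-\bar\sigma_I\le2|D|/|I|$. The remaining claims are symmetric.
\end{proof}

In particular, a ground state with any boundary condition lies between $\sigma^B(-w^B)$ and $\sigma^B(w^B)$ on every subinterval $B$. It follows that $M_k(b)$ is nondecreasing in $b$, and that $m_k$ is nonnegative and nonincreasing. Also, for a $k$-block $I$ and $j\le k$, the variable $X^1_I$ is at most $\avg_jX_B^1$, which is an average of independent variables. Therefore
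\begin{equation}\label{eq:lln}
\E(X_I^1-m_j)_+=\E(-X_I^{-1}-m_j)_+\le2^{-(k-j)/2}.
\end{equation}

\begin{lemma}[Coarse-graining the boundary]\label{lem:coarse}
Tile $\Z$ by intervals of length $\ell$, called cells, and let the interval $B$ be a union of cells. For $\rho\in[-1,1]^\Z$, let $\hat\rho$ equal $\bar\rho_Q$ on each cell $Q$. Then $\|u^B(\rho)-u^B(\hat\rho)\|_1\le C\sqrt\ell$.
\end{lemma}
\begin{proof}
Number the sites on one side of $B$ as $y_1,y_2,\dots$, moving outward. The sums $A_a=\sum_{i\le a}(\rho-\hat\rho)_{y_i}$ vanish when $\ell$ divides $a$, so $|A_a|\le2\min\{a,\ell\}$. For $x\in B$ the sequence $J_{xy_a}$ decreases to zero. Summation by parts gives
\[
\Big|\sum_aJ_{xy_a}(\rho-\hat\rho)_{y_a}\Big|\le2\sum_{a\le\ell}J_{xy_a}.
\]
Sum over $x\in B$, and apply \eqref{eq:w} to the cell next to $B$.
\end{proof}

\begin{lemma}[From block averages to boundary fields]\label{lem:transfer}
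Let $I$ be a $k$-block, let $1\le r\le j\le k-r$, and let $\rho\in[-1,1]^\Z$ and $b\in[-1,1]$. Put $d=\avg_{j-r}(b-\bar\rho_Q)_+$. Then
\[
\avg_j\big\|(bw^B-u^B(\rho))_+\big\|_1\le C2^{j/2}\big(\sqrt d+2^{-r/2}\big).
\]
The same holds with negative parts in place of positive parts, both here and in the definition of $d$.
\end{lemma}
\begin{proof}
Use the $(j-r)$-blocks as cells. By Lemma~\ref{lem:coarse}, replacing $\rho$ by $\hat\rho$ costs $C2^{(j-r)/2}$. With $e=(b-\hat\rho)_+$, we have $(bw^B-u^B(\hat\rho))_+\le u^B(e)$. Exchanging the order of summation and using \eqref{eq:w},
\[
\sum_B\|u^B(e)\|_1\le2\|w^I\|_1+\sum_Bw^B\cdot e|_B\le16\cdot2^{k/2}+C\sum_B\sqrt{2^j\,\bar e_B}.
\]
Divide by the number $2^{k-j}$ of blocks $B$, and use Jensen's inequality. The second claim follows on replacing $(\rho,b)$ by $(-\rho,-b)$.
\end{proof}

\subsection{Small and large scales}
Let $I$ be a block of length $L$. For each dyadic sub-block $Q\subset I$ with $|Q|\ge2$ and halves $Q_1,Q_2$, put
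\[
h_Q:=\frac{\bar\sigma_{Q_1}-\bar\sigma_{Q_2}}2,\qquad Z_Q:=\sqrt{|Q|}\,\frac{\bar g_{Q_1}-\bar g_{Q_2}}2,\qquad Z_0:=\sqrt L\,\bar g_I .
\]
The variables $Z_0$ and $Z_Q$ are the $L$ Haar coefficients of $g$. They are independent standard Gaussians.

\begin{lemma}[Energy inequality in the Haar basis]\label{lem:haar}
For any $\alpha>1$ and $b>0$, the ground state $\sigma=\sigma^I(bw^I)$ satisfies
\begin{equation}\label{eq:haar}
bw^I\cdot(1-\sigma)+\frac12\sum_Q|Q|^{2-\alpha}|h_Q|\le\eps\sqrt L\,|Z_0|(1-\bar\sigma_I)+\eps\sum_Q\sqrt{|Q|}\,|Z_Q||h_Q|.
\end{equation}
If $\alpha=3/2$ and $b\le1/2$, then $1-M_k(b)\le2^{k+2}e^{-b^2/(2\eps^2)}$.
\end{lemma}
\begin{proof}
Each pair of sites is separated by the halves of exactly one $Q$. Since $1-aa'\ge|a-a'|$ on $[-1,1]^2$,
\[
\sum_{x<y}J_{xy}(1-\sigma_x\sigma_y)\ge\frac14\sum_Q|Q|^{2-\alpha}(1-\bar\sigma_{Q_1}\bar\sigma_{Q_2})\ge\frac12\sum_Q|Q|^{2-\alpha}|h_Q|.
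\]
By Parseval's identity, $g\cdot(\sigma-1)=\sqrt LZ_0(\bar\sigma_I-1)+\sum_Q\sqrt{|Q|}Z_Qh_Q$. Comparing $\sigma$ with the all-plus configuration gives \eqref{eq:haar}. Now let $\alpha=3/2$. If all the Haar coefficients are at most $b/\eps$ in absolute value, then \eqref{eq:haar} and \eqref{eq:w} force $\sigma\equiv1$. A union bound finishes the proof.
\end{proof}

\begin{lemma}[Decay of the boundary influence]\label{lem:decay}
For $k\ge2$ we have $m_k\le C/(\eps\sqrt{\log k})$.
\end{lemma}
\begin{proof}
Let $v_j$ be the standard deviation of $X^1_I$ for a $j$-block $I$. For a $(j+1)$-block $I$ with halves $I_1,I_2$, the variable $\frac12(X^1_{I_1}+X^1_{I_2})-X^1_I$ lies in $[0,2]$ and has mean $m_j-m_{j+1}$. Hence
\[
v_{j+1}\le v_j/\sqrt2+\sqrt{2(m_j-m_{j+1})},
\]
and the triangle inequality in $\ell^2$ gives $\sum_jv_j^2\le C$.

Assume $m_k>0$, and let $A=32/m_k$. Let $I$ be a $j$-block with $j\le k$, and let $s=A2^{-j/2}$. Lemma~\ref{lem:mono} with $v=0$ gives $X_I(w^I-s)\le X_I(0)+16/A$. Thus $\E X_I(w^I-s)\le m_k/2\le m_j-m_k/2$. Subtracting $s$ from the field shifts $g$ by a vector of norm $A/\eps$. The likelihood ratio of this shift has second moment $e^{A^2/\eps^2}$, so Cauchy--Schwarz gives $m_k/2\le v_je^{A^2/(2\eps^2)}$. Square this and sum over $j\le k$ to get
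\[
k\le Cm_k^{-2}\exp\big(1024/(\eps m_k)^2\big).
\]
Since $\eps m_k\le1$, the claim follows.
\end{proof}

\section{Rigidity of the two phases across scales at \texorpdfstring{$\alpha=3/2$}{alpha = 3/2}}\label{sec:rigid}

Fix $\delta\in[\eps^{1/4},1/2]$. Let $k_*$ be the first $k$ with $m_k<\delta$, which is finite by Lemma~\ref{lem:decay}. Let $C_1\ge1$ be the universal constant of Lemma~\ref{lem:gap} below; its value does not depend on the choices that follow. Set
\begin{equation}\label{eq:param}
b_0:=\frac{\delta^2}{100C_1},\qquad r:=\left\lfloor\frac{b_0^2\delta^2}{4000\,\eps^2}\right\rfloor,\qquad K:=2^r,\qquad\eta:=K^{-1/24}.
\end{equation}
We assume that $\eps\le\eps_0$ for a small universal $\eps_0$. Then $\eta\le\exp(-c\eps^{-1/2})$, while $\delta$, $b_0$ and $1/r$ are all at least $c\eps^2$. Hence a fixed positive power of $\eta$ absorbs any fixed power of $C$, $1/\eps$, $1/\delta$, $1/b_0$ or $r$. We use this without further comment.

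\begin{proposition}[A weak boundary condition selects the plus phase]\label{prop:rigid}
For every $r\le k\le k_*$,
\begin{equation}\label{eq:P}
m_{k-r}-M_k(b_0)\le\eta .
\end{equation}
\end{proposition}

Since $M_k(b_0)\le m_k\le m_{k-r}$, the bound \eqref{eq:P} controls both $m_{k-r}-m_k$ and $m_k-M_k(b_0)$. Lemma~\ref{lem:haar} gives
\begin{equation}\label{eq:base}
1-M_k(b_0)\le4K^{10}e^{-b_0^2/(2\eps^2)}\le\eta\qquad\text{for }0\le k\le10r.
\end{equation}
So $k_*>10r$, and \eqref{eq:P} holds for $k\le10r$. \emph{For the rest of this section, fix $10r<k\le k_*$ and assume \eqref{eq:P} at all levels in $[r,k-1]$.}

\subsection{The magnetization stays away from zero}

\begin{lemma}[A gap around zero]\label{lem:gap}
Let $I$ be an interval whose length $L\le2^k$ is a multiple of $2^{k-6r}$. There is a random variable $\cE_I\ge0$ with $\E\cE_I\le C\sqrt\eta$ and the following property. Every ground state $\sigma$ in $I$, with any boundary condition $\rho\in[-1,1]^{\Z\setminus I}$, satisfies
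\[
\bar\sigma_I^{\,2}\ge\delta^2-C_1\left(b_0+\frac{\|u^I(\rho)\|_1}{\sqrt L}\right)-\cE_I .
\]
\end{lemma}
\begin{proof}
Split $I$ into halves $I_1,I_2$. Split each half, according to the binary expansion of $L/2$, into blocks $B$ that we call pieces. Their levels lie in $[k-6r-1,k-1]$, and $\sum_B\sqrt{|B|}\le C\sqrt L$. Use $(k-8r)$-blocks as cells, and put $m:=m_{k-9r}\ge\delta$.

For $\phi\in[-1,1]^I$, let $\cC(\phi)$ be the sum of $J_{xy}\phi_x\phi_y$ over the pairs $x<y$ in different pieces. Then $H_I=\sum_BH_B+\cC$. Extending vectors by zero outside $I$, we have
\[
\cC(\phi)-\cC(\phi')=\frac12\sum_B(\phi+\phi')|_B\cdot u^B(\phi-\phi')=\frac12\sum_B(\phi-\phi')|_B\cdot u^B(\phi+\phi').
\]
Each piece contains at least $K$ cells. Lemma~\ref{lem:coarse} and \eqref{eq:w} therefore give
\begin{equation}\label{eq:Ccont}
|\cC(\phi)-\cC(\hat\phi)|\le C\sqrt{L/K},\qquad|\cC(\phi)-\cC(\phi')|\le C\sum_B\Big(\sum_{x\in B}|\phi_x-\phi'_x|\Big)^{1/2}.
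\end{equation}

\ppart{The ground state} Let $\phi$ be $\hat\sigma|_I$ truncated to $[-m,m]$. On a cell $Q$,
\[
|\hat\sigma-\phi|\le e_Q:=(X_Q^1-m)_++(-X_Q^{-1}-m)_+,
\]
and $\E e_Q\le2K^{-1/2}$ by \eqref{eq:lln}.

\ppart{A competitor} Let $\tau$ equal $\sigma^B(b_0w^B)$ on each piece $B$. On each cell, $|\bar\tau_Q-m|\le m-\bar\tau_Q+2e_Q$. If $B$ has level $j$, the induction hypothesis gives $m-M_j(b_0)\le10\eta$. Hence $\E\sum_{x\in B}|\hat\tau_x-m|\le C\eta|B|$.

By \eqref{eq:Ccont}, there is a variable $\cE\ge0$, built only from $\tau$ and the $e_Q$, such that $\E\cE\le C\sqrt\eta$ and
\[
\cC(m)-\cC(\phi)\le\cC(\tau)-\cC(\sigma)+\cE\sqrt L .
\]

\ppart{Comparing the energies} The optimality of $\tau$ on $B$ gives $H_B(\tau)\ge H_B(\sigma)-16b_0\sqrt{|B|}$. The optimality of $\sigma$ gives $H_I(\sigma)\ge H_I(\tau)-2\|u^I(\rho)\|_1$. Therefore
\[
\cC(\tau)-\cC(\sigma)\le Cb_0\sqrt L+2\|u^I(\rho)\|_1.
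\]
Every term $J_{xy}(m^2-\phi_x\phi_y)$ of $\cC(m)-\cC(\phi)$ is nonnegative. Keeping only those with $x\in I_1$ and $y\in I_2$, we obtain
\[
\cC(m)-\cC(\phi)\ge\frac{\sqrt L}4\big(m^2-\bar\phi_{I_1}\bar\phi_{I_2}\big)\ge\frac{\sqrt L}4\big(\delta^2-\bar\phi_I^{\,2}\big).
\]
Finally, $\bar\phi_I^{\,2}-\bar\sigma_I^{\,2}$ is at most twice the average of the $e_Q$. Combining this with the last three displays proves the lemma.
\end{proof}

\subsection{Excluding intervals of the wrong sign}

\begin{lemma}[A rising-sun estimate]\label{lem:sun}
Let $I$ be a $k$-block and $\sigma=\sigma^I(b_0w^I)$. With probability at least $1-K^{-1}$, every $(k-5r)$-block $Q\subset I$ has $\bar\sigma_Q\ge2b_0$.
\end{lemma}
\begin{proof}
Tile $I$ by blocks of length $\ell=2^{k-6r}$, and call an interval that is a union of these a grid interval. There are at most $K^{12}$ grid intervals.

\ppart{Grid intervals} Let $G$ be a grid interval of length $L$. Put $s=b_0/\sqrt L$ and $D_\pm=F_G(\pm s)-F_G(0)$. Lemma~\ref{lem:gap} with $\rho=0$ gives $\E|X_G(0)|\ge3\delta/4$. Testing with $\sigma^G(0)$ gives $\max\{D_+,D_-\}\ge sL|X_G(0)|$. The variables $D_\pm$ have the same law, and each is $2\eps\sqrt L$-Lipschitz in $g$. Hence
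\[
\E D_+=\E\max\{D_+,D_-\}-\tfrac12\E|D_+-D_-|\ge\big(\tfrac34b_0\delta-2\eps\big)\sqrt L\ge\tfrac23b_0\delta\sqrt L,
\]
where we used $b_0\delta\ge c\eps^{3/4}$. By Gaussian concentration,
\begin{equation}\label{eq:grid}
F_G(s)-F_G(0)\ge\tfrac12b_0\delta\sqrt L
\end{equation}
fails with probability at most $\exp(-b_0^2\delta^2/(288\eps^2))\le K^{-13}$. From now on assume that \eqref{eq:grid} holds for every grid interval.

\ppart{Arbitrary intervals} Let $I'\subset I$ be an interval of length at least $K\ell$. Let $G$ be the largest grid interval in $I'$, and let $L$ and $s$ be as above. The set $I'\setminus G$ consists of at most two intervals shorter than $\ell$. By \eqref{eq:w}, removing them changes $F(s)-F(0)$ by at most $C\sqrt\ell\le C\sqrt{L/K}$. Thus
\[
\tfrac13b_0\delta\sqrt L\le F_{I'}(s)-F_{I'}(0)\le s|I'|X_{I'}(s).
\]
Since $s\le b_0w^{I'}$, Lemma~\ref{lem:mono} gives
\begin{equation}\label{eq:allint}
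X_{I'}^{b_0}\ge\delta/4>2b_0 .
\end{equation}

\ppart{The worst interval} Suppose that $\bar\sigma_Q<2b_0$ for some $Q\subset I$ of length $K\ell$. Among the intervals $I'$ with $Q\subset I'\subset I$, choose one that minimizes $\sum_{x\in I'}(\sigma_x-2b_0)$. Then $\bar\sigma_{I'}<2b_0$. By minimality, $\sigma$ has average at least $2b_0$ on every subinterval of $I$ adjacent to $I'$. Outside $I$ we have $\sigma=b_0$. So all the partial sums of $\sigma-b_0$, taken outward from either end of $I'$, are nonnegative. The couplings decrease with distance, so summation by parts gives $u^{I'}(\sigma)\ge b_0w^{I'}$. Lemma~\ref{lem:mono} now gives $\bar\sigma_{I'}\ge X^{b_0}_{I'}$, which contradicts \eqref{eq:allint}.
\end{proof}

\subsection{Contracting the error via Gaussian smoothing}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
It remains to prove \eqref{eq:P} at level $k$. Let $I$ be a $k$-block, let $\sigma=\sigma^I(b_0w^I)$, and put $m:=m_{k-4r}\ge\delta$.

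\ppart{The local magnetization is at least $m-\eta$} On the event of Lemma~\ref{lem:sun}, Lemma~\ref{lem:transfer} applies with $j=k-4r$, $b=2b_0$ and $d=0$. In each $j$-block $B$, use Lemma~\ref{lem:mono} with $v=b_0w^B$ and $s=b_0/\sqrt{|B|}$, noting that $v+s\le2b_0w^B$. This yields
\[
\E\avg_{k-4r}(X_B^{b_0}-\bar\sigma_B)_+\le CK^{-1/2}/b_0+2K^{-1}.
\]
The variables $X^{b_0}_B$ are independent, and have mean at least $m-\eta$ by the induction hypothesis. Averaging them in groups of $K$, we get
\begin{equation}\label{eq:local}
\E\avg_{k-3r}(m-\eta-\bar\sigma_Q)_+\le CK^{-1/2}/b_0\le K^{-1/4}.
\end{equation}

\ppart{A narrow window of boundary fields} Now let $B$ be a $(k-2r)$-block, with $\ell=|B|$ and $w=w^B$. Let $\tilde w$ be the part of $w$ that comes from sites at distance more than $\ell/K$ from $B$. The estimates behind \eqref{eq:w} give
\[
\ell^{-1/2}\le\tilde w\le w,\qquad\|w-\tilde w\|_1\le C\sqrt{\ell/K},\qquad\|\tilde w\|_2^2\le C\sum_{a=1}^\ell\frac1{a+\ell/K}\le Cr .
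\]
Define the nondecreasing function $\psi(z):=\E X_B(mw+z\tilde w)$, and let $s=\eta/\sqrt\ell$.

The field $v=mw-2\eta\tilde w$ satisfies $v+s\le(m-\eta)w+\eta(w-\tilde w)$. Apply Lemma~\ref{lem:mono} in each $(k-2r)$-block of $I$. Bound the error by Lemma~\ref{lem:transfer} with $b=m-\eta$, together with \eqref{eq:local}. This gives
\[
M_k(b_0)\ge\psi(-2\eta)-CK^{-1/8}/\eta=\psi(-2\eta)-C\eta^2 .
\]
Next let $\sigma'$ be the plus ground state of a $(k-r)$-block. By \eqref{eq:lln}, $\E\avg_{k-3r}(\bar\sigma'_Q-m)_+\le K^{-1/2}$. The field $v=mw+\eta\tilde w$ satisfies $v-s\ge mw$. The same two lemmas, in the opposite direction and with $b=m$, give $m_{k-r}\le\psi(\eta)+C\eta^2$. Therefore
\begin{equation}\label{eq:window}
m_{k-r}-M_k(b_0)\le\psi(\eta)-\psi(-2\eta)+C\eta^2 .
\end{equation}

\ppart{The slope of $\psi$} We have $\psi(z)=\E f(g+z\tilde w/\eps)$ for a function $f$ with $|f|\le1$. Differentiating the Gaussian density twice gives $|\psi''|\le2\|\tilde w\|_2^2/\eps^2\le Cr/\eps^2$. Since $b_0w\le mw-\sqrt\eta\,\tilde w$ and $mw\le w$, the induction hypothesis at level $k-2r$ gives $\psi(0)-\psi(-\sqrt\eta)\le\eta$. So $\psi'\le\sqrt\eta$ somewhere in $[-\sqrt\eta,0]$, and hence $\psi'\le C\sqrt\eta\,r/\eps^2$ throughout $[-\sqrt\eta,\sqrt\eta]$. The right side of \eqref{eq:window} is thus at most $C\eta^{3/2}r/\eps^2+C\eta^2\le\eta$. This completes the induction.
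\end{proof}

It follows that Lemma~\ref{lem:gap} holds for every $10r<k\le k_*$.

\section{Bounding the cross-overlap via rare sign changes}\label{sec:chaos}

By Lemma~\ref{lem:mono}, the plus ground states $\sigma^I(w^I)$ decrease to a limit $\sigma^\infty$ as $I\uparrow\Z$. This limit is a translation-covariant function of $g$. The couplings are summable, so its restriction to each interval $B$ is a ground state for $u^B(\sigma^\infty)$. Put
\[
q(t):=\E\big[\sigma_0^\infty(g)\,\sigma_0^\infty(g^t)\big].
\]
By the Hermite expansion, $q$ is nonnegative and nonincreasing.

\subsection{Block averages are nearly two-valued}
Keep the parameters \eqref{eq:param} and set $\gamma:=\eta^{1/10}$. Let $U$ be a uniform site in a fixed $(k_*+r)$-block, independent of the fields. Let $Y_k$ be the average of $\sigma^\infty$ over the dyadic $k$-block that contains $U$. For fixed $g$, the sequence $(Y_k)$ is a reverse martingale bounded by $1$. Unless indicated otherwise, expectations include the average over $U$.

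\begin{lemma}[Two values at quiet scales]\label{lem:two}
If $10r<k\le k_*$ and $\E(Y_{k-r}-Y_{k+r})^2\le\sqrt\eta$, then
\begin{equation}\label{eq:good}
\E\big||Y_k|-m_k\big|\le\gamma .
\end{equation}
\end{lemma}
\begin{proof}
Let $B$ be the $k$-block that contains $U$. Put $b=Y_{k+r}$ and $e=\|u^B(\sigma^\infty)-bw^B\|_1/\sqrt{|B|}$. Lemma~\ref{lem:transfer} is deterministic, so we may apply it in each $(k+r)$-block with this random $b$. Using both signs gives $\E e\le C\eta^{1/8}$.

If $b\ge2b_0$, Lemma~\ref{lem:mono} with $v=b_0w^B$ and $s=b_0/\sqrt{|B|}$ gives $Y_k\ge X_B^{b_0}-2e/b_0$. If $b\le-2b_0$, then likewise $-Y_k\ge-X_B^{-b_0}-2e/b_0$. By \eqref{eq:P} and \eqref{eq:lln},
\[
\E(m_k-X_B^{b_0})_+\le m_{k-r}-M_k(b_0)+\E(X_B^1-m_{k-r})_+\le2\eta,
\]
and the same bound holds with $-X^{-b_0}_B$ in place of $X_B^{b_0}$.

If $|b|<2b_0$, then $\|u^B(\sigma^\infty)\|_1\le(16b_0+e)\sqrt{|B|}$, and Lemma~\ref{lem:gap} gives
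\[
\delta^2-C_1(17b_0+e)-\cE_B\le Y_k^2\le8b_0^2+2(Y_k-Y_{k+r})^2 .
\]
This forces $C_1e+\cE_B+2(Y_k-Y_{k+r})^2\ge\delta^2/2$. By Markov's inequality, that event has probability at most $C\eta^{1/8}/\delta^2$.

The three cases give $\E(m_k-|Y_k|)_+\le C\eta^{1/8}/\delta^2$. Also $\E(|Y_k|-m_k)_+\le\eta+2K^{-1/2}$, by \eqref{eq:lln} and \eqref{eq:P}. The sum of the two bounds is at most $\gamma$.
\end{proof}

\subsection{Hypercontractivity and the proof of chaos}
We use Nelson's hypercontractive inequality \cite{Nel} in the following form. For every bounded measurable $f$,
\begin{equation}\label{eq:nelson}
\E\big[f(g)f(g^t)\big]\le\big(\E|f(g)|^p\big)^{2/p},\qquad p=1+e^{-t}.
\end{equation}

\begin{proposition}[Chaos in infinite volume]\label{prop:chaos}
For all $\eps,t\in(0,1]$ we have $q(t)\le C(\eps^2/t)^{1/4}$.
\end{proposition}
\begin{proof}
Take $\delta=(\eps^2/t)^{1/8}\ge\eps^{1/4}$. By enlarging $C$, we may assume that $\delta\le1/2$ and $\eps\le\eps_0$.

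\ppart{Choosing the stages} Call a level $k\in[0,k_*]$ good if \eqref{eq:good} holds. Level $0$ is good by \eqref{eq:base}. Martingale increments are orthogonal, so at most $\eta^{-1/2}$ of the levels $11r,13r,15r,\dots$ up to $k_*$ violate the hypothesis of Lemma~\ref{lem:two}. The gaps between consecutive good levels, and the gap from the last one to $k_*$, therefore have length at most $Cr/\sqrt\eta$. By \eqref{eq:P} and \eqref{eq:base}, $m_k$ drops by at most $C\sqrt\eta\le\gamma$ across each gap.

Let $k_0=0$. Let $k_{i+1}$ be the first good level with $m_{k_{i+1}}\le m_{k_i}-\gamma$, for as long as there is one. The process stops at some $k_N$, and
\[
N\le1/\gamma,\qquad m_{k_i}-m_{k_{i+1}}\le2\gamma,\qquad m_{k_N}\le\delta+2\gamma .
\]
Put $D_i=Y_{k_i}-Y_{k_{i+1}}$. Orthogonality in $U$ and translation invariance give
\begin{equation}\label{eq:decomp}
q(t)=\sum_{i<N}\E\big[D_i(g)D_i(g^t)\big]+\E\big[Y_{k_N}(g)Y_{k_N}(g^t)\big].
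\end{equation}
By \eqref{eq:good}, the last term is at most $\E Y_{k_N}^2\le C(\delta^2+\gamma)$.

\ppart{Each increment is small in $L^1$} Let $\theta\in\{-1,1\}$ be the sign of $Y_{k_{i+1}}$, with $\theta=1$ at zero. The variable $\theta D_i$ has mean zero and is at most $|Y_{k_i}|-|Y_{k_{i+1}}|$. By \eqref{eq:good},
\[
\E|D_i|=2\,\E(\theta D_i)_+\le8\gamma .
\]
We need such a bound for each fixed $U$. Let $T=2^{k_{i+1}-k_i}$, and let $A_z$ be the average of $\sigma^\infty$ over the $z$-th block in a tiling of $\Z$ by $k_i$-blocks. By stationarity, $d(z):=\E|A_z-A_0|$ is even and subadditive. The last display gives $\sum_{0\le y,z<T}d(y-z)\le16\gamma T^2$, and hence $\sum_{|y|\le T/2}d(y)\le32\gamma T$. For $0\le z\le T/2$, average the inequality $d(z)\le d(y)+d(z-y)$ over $0\le y\le T/2$. This gives $d(z)\le128\gamma$. So $d\le256\gamma$ on $[-T,T]$, and
\[
\E\big[\,|D_i|\,\big|\,U\big]\le256\gamma .
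\]

\ppart{Summing the stages} Apply \eqref{eq:nelson} for each fixed $U$. Since $|D_i|\le2$, each term of the sum in \eqref{eq:decomp} is at most $C\gamma^{2/p}$. We have $2/p-1=\tanh(t/2)\ge t/3$. Hence, by \eqref{eq:param},
\[
q(t)\le C\delta^2+C\gamma^{t/3}\le C\delta^2+C\exp(-ct\delta^6/\eps^2)=C\delta^2+Ce^{-c/\delta^2}\le C\delta^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=\lfloor\frac12\log_2n\rfloor$. Tile all but fewer than $\sqrt n$ sites of $[n]$ by $k$-blocks $B$, and let $\sigma^\pm$ equal $\sigma^B(\pm w^B)$ on each of them. On the tiled set, both the finite-volume ground state and $\sigma^\infty$ lie between $\sigma^-$ and $\sigma^+$. The expected average of $\sigma^+-\sigma^-$ is $2m_k$.

Let $R^+$ be the overlap of $\sigma^+(g)$ and $\sigma^+(g^t)$ on the tiled set. Then
\[
\E|R_t-R^+|\le4m_k+2n^{-1/2},\qquad|\E R^+-q(t)|\le4m_k.
\]
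Also $\Var R^+\le2/\sqrt n$, because the blocks are independent. Thus $\E|R_t|\le q(t)+8m_k+Cn^{-1/4}$. Proposition~\ref{prop:chaos}, the monotonicity of $q$ and Lemma~\ref{lem:decay} finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:var}]
For a Lipschitz function $f$ of a standard Gaussian vector, $\Var f=\int_0^\infty e^{-t}\,\E[\nabla f(g)\cdot\nabla f(g^t)]\,dt$; see \cite{Cha14}. Since $\nabla F_n=\eps\sigma$ almost everywhere,
\[
\Var F_n=\eps^2n\int_0^\infty e^{-t}\,\E R_t\,dt .
\]
Insert the bound of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Both limits are needed]\label{rem:needed}
For fixed $\eps$, the proof above shows that $\E R_t\to q(t)$ as $n\to\infty$. Also $q(t)\to1$ as $t\to0$, because the Ornstein--Uhlenbeck semigroup is strongly continuous on $L^2$. So the chain is chaotic only in the limit $\eps\to0$.

Next take $\delta=1/2$. Then \eqref{eq:P} and \eqref{eq:base} give $m_k\ge1-(k+1)\eta$ for $k\le k_*$, where $\log(1/\eta)\asymp\eps^{-2}$. Suppose that $\log_2n\le\eta^{-1/2}$, and enclose $[n]$ in a block of length less than $2n$. By Lemma~\ref{lem:mono}, the plus ground state on $[n]$ has an expected fraction at most $C\sqrt\eta$ of minus spins. So under the plus boundary condition, $\E R_t\to1$ if $\eps\to0$ with $\eps^2\log\log n\le c$.
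\end{remark}

\section{Stability for \texorpdfstring{$\alpha\ne3/2$}{other exponents} and for the Curie--Weiss Random Field model}\label{sec:stable}

Chaos requires many scales, because the magnetization of a macroscopic set is always stable.

\begin{lemma}[Stability of block averages]\label{lem:block}
Take any couplings and any deterministic additional field on a finite set $I$. For every nonempty $Q\subset I$, the ground states satisfy $\E|\bar\sigma_Q-\bar\sigma^t_Q|\le C(t|I|/|Q|)^{1/4}$.
\end{lemma}
\begin{proof}
Write $F(g)$ for the ground-state energy. Let $e=\mathbf 1_Q/\sqrt{|Q|}$, and for $s>0$ put
\[
G(g):=\frac{F(g+se)-F(g)}{\eps s\sqrt{|Q|}} .
\]
By convexity, $\bar\sigma_Q(g)\le G(g)\le\bar\sigma_Q(g+se)$. The laws of $g$ and $g+se$ are within total variation distance $s/2$, so $\E|G-\bar\sigma_Q|\le s$. The function $G$ is Lipschitz with constant $2\sqrt{|I|/|Q|}/s$. Hence
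\[
\E\big(G(g)-G(g^t)\big)^2\le2t\,\E|\nabla G|^2\le\frac{8t|I|}{s^2|Q|}.
\]
Take $s=(t|I|/|Q|)^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Note that $1-R_t=n^{-1}\sum_x|\sigma_x-\sigma_x^t|$.

\ppart{The case $3/2<\alpha<2$} Constants may now depend on $\alpha$. Put $a=\alpha-3/2$, $L_*=\eps^{-1/a}$ and $\lambda=t^{-1/4}$. Let $I$ be a block of length $L\in[\lambda L_*,2\lambda L_*]$, so that $\|w^I\|_1\le CL^{2-\alpha}$. Gaussian integration by parts gives
\[
2\eps\sqrt L\,\E X_I^1=\E\big[Z_0\big(F_I(w^I)-F_I(-w^I)\big)\big]\le2\|w^I\|_1.
\]
Hence $\E X^1_I\le C\lambda^{-a}$. Tile $[n]$ by copies of $I$, as in the proof of Theorem~\ref{thm:main}. Up to an error $C\lambda^{-a}+CL/n$, it then suffices to treat $\sigma=\sigma^I(w^I)$.

Since $|h_Q|\le1$, inequality \eqref{eq:haar} gives
\[
\frac14\sum_Q|Q|^{2-\alpha}|h_Q|\le2\eps\sqrt L|Z_0|+\sum_Q\Big(\eps\sqrt{|Q|}\,|Z_Q|-\frac14|Q|^{2-\alpha}\Big)_+ .
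\]
The blocks with $|Q|=zL_*$ contribute $LL_*^{1-\alpha}z^{1-\alpha}\,\E(z^a|Z_0|-\frac14)_+$ to the expectation of the right side. The factor that depends on $z$ is at most $z^{-1/2}$, and it decays faster than any power as $z\to0$. It is therefore summable over dyadic scales. Also $\eps\sqrt L\le LL_*^{1-\alpha}$. Dividing by $L$,
\[
\sum_{j\ge1}2^{j(1-\alpha)}\,\E\avg_j|h_Q|\le CL_*^{1-\alpha}.
\]
Let $\ell$ be the largest power of two that is at most $\max\{1,L_*/\lambda\}$, and let $\hat\sigma$ be the average of $\sigma$ over cells of length $\ell$. Then
\[
\frac1L\E\|\sigma-\hat\sigma\|_1\le\sum_{2\le2^j\le\ell}\E\avg_j|h_Q|\le C\lambda^{1-\alpha}.
\]
Apply Lemma~\ref{lem:block} to each cell, using $L/\ell\le4\lambda^2$. Altogether,
\[
\limsup_{n\to\infty}\,(1-\E R_t)\le C\big(\lambda^{-a}+\lambda^{1-\alpha}+(t\lambda^2)^{1/4}\big)\le Ct^{a/4}.
\]

\ppart{The case $1<\alpha<3/2$} We use \cite[Theorem~1.1]{DHM}. It states that for each $\kappa>0$ there are $\eps_1,\beta_1>0$ with the following property. If $\eps<\eps_1$ and the inverse temperature exceeds $\beta_1$, then with probability at least $1-\kappa$ the infinite-volume plus Gibbs state gives $\{\sigma_0=-1\}$ mass less than $\kappa$. Finite-volume plus states dominate the infinite-volume one. Letting the temperature tend to zero in a finite volume, we get $\mathbb P(\sigma_x=-1)\le2\kappa$ for all $n$ and $x$. Hence $\E R_t\ge1-8\kappa$.

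\ppart{The case $J_{xy}\ge1/n$} Let $D^+=\{x:\sigma_x>\sigma_x^t\}$ and $D^-=\{x:\sigma_x<\sigma^t_x\}$. Replacing the pair $(\sigma,\sigma^t)$ by $(\sigma\vee\sigma^t,\sigma\wedge\sigma^t)$ raises the total interaction energy by $4\sum_{x\in D^+,y\in D^-}J_{xy}$. Both $\sigma$ and $\sigma^t$ are optimal, so
\[
\frac4n|D^+||D^-|\le2\eps\|g-g^t\|_1 .
\]
It follows that $\E\min\{|D^+|,|D^-|\}\le Cnt^{1/4}$. Lemma~\ref{lem:block} with $Q=I=[n]$ gives $\E\big||D^+|-|D^-|\big|\le Cnt^{1/4}$. Since $1-R_t=2(|D^+|+|D^-|)/n$, the claim follows.
\end{proof}

\begin{thebibliography}{DHM24}
\small
\bibitem[AR98]{AR} M.~Alava and H.~Rieger. Chaos in the random field Ising model. \emph{Phys. Rev. E} 58, 1998. arXiv:cond-mat/9804136.
\bibitem[AW90]{AW} M.~Aizenman and J.~Wehr. Rounding effects of quenched randomness on first-order phase transitions. \emph{Comm. Math. Phys.} 130, 1990.
\bibitem[BKS99]{BKS} I.~Benjamini, G.~Kalai and O.~Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES} 90, 1999.
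\bibitem[Cha14]{Cha14} S.~Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.
\bibitem[Cha15]{Cha15} S.~Chatterjee. Absence of replica symmetry breaking in the random field Ising model. \emph{Comm. Math. Phys.} 337, 2015.
\bibitem[Cha18]{Cha18} S.~Chatterjee. On the decay of correlations in the random field Ising model. \emph{Comm. Math. Phys.} 362, 2018.
\bibitem[Cha23]{Cha23} S.~Chatterjee. Spin glass phase at zero temperature in the Edwards--Anderson model. arXiv:2301.04112.
\bibitem[Cha24]{Cha24} S.~Chatterjee. Features of a spin glass in the random field Ising model. arXiv:2307.07634.
\bibitem[COP09]{COP} M.~Cassandro, E.~Orlandi and P.~Picco. Phase transition in the 1d random field Ising model with long range interaction. \emph{Comm. Math. Phys.} 288, 2009.
\bibitem[DHM24]{DHM} J.~Ding, F.~Huang and J.~Maia. Phase transitions in low-dimensional long-range random field Ising models. arXiv:2412.19281.
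\bibitem[DZ24]{DZ} J.~Ding and Z.~Zhuang. Long range order for random field Ising and Potts models. \emph{Comm. Pure Appl. Math.} 77, 2024.
\bibitem[IM75]{IM} Y.~Imry and S.-K.~Ma. Random-field instability of the ordered state of continuous symmetry. \emph{Phys. Rev. Lett.} 35, 1975.
\bibitem[KRZ10]{KRZ} F.~Krzakala, F.~Ricci-Tersenghi and L.~Zdeborov\'a. Elusive spin-glass phase in the random field Ising model. \emph{Phys. Rev. Lett.} 104, 2010.
\bibitem[LSS26]{LSS} Y.~Li, J.~S.~Sandhu and J.~Shi. On overlap concentration in the Curie--Weiss Random Field model. arXiv:2609.08169.
\bibitem[Nel73]{Nel} E.~Nelson. The free Markoff field. \emph{J. Funct. Anal.} 12, 1973.
\end{thebibliography}

\end{document}
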